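# A constant barrier update for the full-NT step interior point method on Gaussian semidefinite optimization problems with proportionally many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known analyses of feasible interior point methods with full Nesterov–Todd (NT) steps for semidefinite optimization (SDO) in matrices of order $n$ multiply the barrier parameter by $1-\theta$, with $\theta$ of order $1/\sqrt n$. We prove that on random problems $\theta$ can be independent of both $n$ and the accuracy. The constraint matrices are independent and Gaussian, their number is a fraction of $n(n+1)/2$ bounded away from $0$ and $1$, and the other data make the starting point $X=Z=I$ feasible. For large $n$, the method reaches duality gap $\epsilon$ in $k=O(\log(n/\epsilon))$ full steps with probability at least $1-ke^{-cn}$. It needs no line search or additional centering. The result covers the classical direction, Darvay's direction and each direction in Guerra's class. In the corresponding model of linear optimization, a small constant update fails at the first step with probability tending to one.

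**Mathematics Subject Classification.** 90C51, 90C22, 60B20.

**Keywords.** Semidefinite optimization, interior point method, full Nesterov–Todd step, algebraic equivalent transformation, probabilistic analysis.

## 1. Introduction

The full-step method is one of the simplest primal-dual interior point methods (IPMs) for semidefinite optimization (SDO). It multiplies the barrier parameter by $1-\theta$, takes one undamped Nesterov–Todd (NT) step [15], and repeats. With $\theta$ of order $1/\sqrt n$ it needs $O(\sqrt n\log(n/\epsilon))$ iterations [9].

Many search directions for this method come from algebraic equivalent transformations (AETs) of the centering equation. Darvay [6] introduced the technique for linear optimization (LO), and Wang and Bai [18] carried it over to SDO. Darvay and Takács [7] found a second type of transformation. Kheirfam and Nasrollahi [12] applied it with $\psi(t)=t^p$, and Guerra [11] extended their class to SDO with $\theta=1/(2p^4\sqrt n)$. All the resulting bounds contain the factor $\sqrt n$, as does the iteration count of the recent fast SDO algorithm [20]. Yet the experiments in [11] use a dimension-independent update with damped steps, and for $p=2$ the count rises only from 33 to 42 as $n$ goes from 10 to 400. This raises the question whether a typical problem needs the small value of $\theta$ at all.

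The closest earlier work is that of Mizuno, Todd and Ye [14]. They anticipated that $\sqrt n$ can be replaced by $n^{1/4}$ or $\log n$ for adaptive-step LO algorithms. Their argument is explicitly heuristic, since it assumes that the scaled constraint space is uniformly distributed at every iteration. Rigorous analyses in Todd's random LO models [17] give bounds containing a power of $n$ [3, 19]. The average curvature of the LO central path is studied in [10], and the rank of solutions of random SDO problems in [1, 21].

In this paper the problem is drawn once, with independent Gaussian constraint matrices and with $X=Z=I$ feasible. The number of constraints lies between $\eta N$ and $(1-\eta)N$, where $N=n(n+1)/2$ and $\eta>0$ is fixed. We prove that, for large $n$, the algorithm of [11] can be run with a constant $\theta$. It then stops within
$$k=O\left(\log\frac n\epsilon\right)$$
iterations with probability at least $1-ke^{-cn}$ (Theorem 5.11). The initial gap is $n$, so the number of iterations per digit of accuracy does not depend on the dimension. We are not aware of an earlier bound of this kind for IPMs on random SDO problems.

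With constant $\theta$, the usual proximity measure is of order $\sqrt n$ after the first update. We therefore work in the spectral norm. The difficulty is that a Newton step projects a matrix that depends on the whole history onto a subspace that also depends on it. We condition on the current center, whose distribution can be computed exactly. We then show that the influence of earlier steps decays geometrically, and that a matrix with such weak dependence has a projection of bounded spectral norm.

Section 2 presents the model and its central path. Sections 3 and 4 describe the directions and the algorithm. Section 5 contains the analysis, Section 6 compares the result with LO, and Section 7 concludes.

We use the following notation. The space $\mathbb S^n$ of symmetric matrices has inner product $M\bullet M'=\operatorname{Tr}(MM')$. For matrices, and for linear operators on $\mathbb S^n$, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the spectral norm. A star denotes the adjoint, and $\Pi^\perp=\mathrm{Id}-\Pi$ for an orthogonal projector $\Pi$. The positive constants $K$, $c$, and those in $O(\cdot)$, depend only on $\eta$ and the search direction. They may change from line to line, while constants with a subscript are fixed. We always take $n$ sufficiently large. The threshold may depend on $\theta$, but never on the barrier parameter or the iteration number.

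## 2. The central path

Consider the pair
$$(\mathcal P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(\mathcal D)\quad \max\Big\{b^\top y:\ \sum_{i=1}^m y_iA_i+Z=C,\ Z\succeq0\Big\}.$$
A congruence and a rescaling bring any known central point to $X=Z=I$, the starting point of [11, Theorem 5.9]. We use this normalization, so $b_i=\operatorname{Tr}A_i$ and $C=I+\sum_i y_i^0A_i$. The equality constraints become
$$X\in I+\mathcal L,\qquad Z\in I+\mathcal L^\perp,\qquad \mathcal L=\{M:\ A_i\bullet M=0,\ i=1,\dots,m\}.$$
Thus the subspace $\mathcal L$ determines the problem. Exchanging $\mathcal L$ and $\mathcal L^\perp$ exchanges primal and dual. We make two assumptions.

- **Proportionality condition.** $\eta N\le m\le(1-\eta)N$ for a fixed $\eta\in(0,1/2]$.
- **Gaussian condition.** The $A_i$ are independent standard Gaussian vectors of $\mathbb S^n$. Hence $\mathcal L$ is uniformly distributed among the subspaces of dimension $l=N-m$.

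For $0<\mu\le1$, the $\mu$-center $(\hat X,\hat Z)$ is the unique strictly feasible pair with $\hat X\hat Z=\mu I$ [9]. The matrix $\hat X$ minimizes $\operatorname{Tr}X-\mu\log\det X$ on $I+\mathcal L$ and depends smoothly on $(\mu,\mathcal L)$. Put
$$x=\hat X-I,\qquad z=\hat Z-I,\qquad \mathcal SM=\mu^{-1/2}\hat X^{1/2}M\hat X^{1/2}.$$
With $d_i=\lambda_i(\hat X)/\sqrt\mu$, the eigenvalues of $\mathcal S$ are $\sqrt{d_id_j}$, $i\le j$. Let $\Pi=\Pi_\mu$ be the orthogonal projector onto $\mathcal S^{-1}\mathcal L$, and let $\Lambda$ be the one onto $\mathcal L$.

The *coordinates* of a pair $(X,Z)$ relative to $(\hat X,\hat Z)$ are
$$U=\hat X^{-1/2}X\hat X^{-1/2}-I=\frac{\mathcal S^{-1}(X-\hat X)}{\sqrt\mu},\qquad W=\hat Z^{-1/2}Z\hat Z^{-1/2}-I=\frac{\mathcal S(Z-\hat Z)}{\sqrt\mu}.\tag{1}$$
If $(X,Z)$ satisfies the equality constraints, then $U=\Pi(U+W)$ and $W=\Pi^\perp(U+W)$.

On positive definite pairs we use the Thompson metric. Namely, $d_T((X,Z),(X',Z'))$ is the least $t$ such that $e^{-t}X\preceq X'\preceq e^tX$ and $e^{-t}Z\preceq Z'\preceq e^tZ$.

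The problems with a given $\mu$-center form a *fibre*
$$\mathcal F=\{\mathcal L:\ x\in\mathcal L,\ z\perp\mathcal L\}.$$
For $\mu=1$ it contains every subspace of dimension $l$. For $\mu<1$ we discard the null event that $x=0$ or $z=0$. The rotation group of $\mathcal V=\{x,z\}^\perp$ acts transitively on $\mathcal F$. We write $\mathbb P_{\mathcal F}$ and $\mathbb E_{\mathcal F}$ for the invariant probability and its expectation, and $Q$ for the orthogonal projector onto $\mathcal V$.

A skew operator $\Omega$ on $\mathcal V$ is extended by zero to $\mathbb S^n$, and $\partial_\Omega$ denotes differentiation along $t\mapsto e^{t\Omega}\mathcal L$. The distance from $\mathcal L$ to $\mathcal L'$ in $\mathcal F$ is the least $|\Omega|$ with $e^\Omega\mathcal L=\mathcal L'$. The open $\rho$-neighborhood of $E\subset\mathcal F$ is $E_\rho$.

## 3. A class of search directions

Let $f$ be real analytic near $1$, with
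$$f(1)=0,\qquad f'(1)=-2.\tag{2}$$
For a strictly feasible pair $(X,Z)$ and a target $\mu_+$, put
$$P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2},\qquad D=P^{1/2},\qquad V=\mu_+^{-1/2}D^{-1}XD^{-1}.$$
The NT direction associated with $f$ is the unique solution of
$$\Delta X\in\mathcal L,\qquad \Delta Z\in\mathcal L^\perp,\qquad \Delta X+P\,\Delta Z\,P=\sqrt{\mu_+}\,Df(V)D.\tag{3}$$
Condition (2) holds for the classical direction $f(t)=t^{-1}-t$, for Darvay's direction $f(t)=2(1-t)$, and for every direction of [11],
$$f(t)=\frac{2(t-t^{p+1})}{p(2t^p-1)}.$$
The following lemma is all that we need about the step.

**Lemma 3.1.** *Fix a positive definite reference pair with $\hat X\hat Z=\mu I$, not necessarily feasible. Let $(U,W)$ be the coordinates (1) of a strictly feasible pair. Suppose $\|U\|,\|W\|,\theta\le3\beta$, where $\beta$ is at most a sufficiently small constant. Then the full step with target $(1-\theta)\mu$ is defined. Let $(U_+,W_+)$ be the coordinates of its endpoint relative to the same reference pair, and put*
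$$H=U_++W_+,\qquad \omega=\beta+\|U_+\|+\|W_+\|.$$
*Then*
$$\|H\|\le\theta+K\beta\omega,\qquad |H|\le K\beta(\sqrt n+|W_+|).\tag{4}$$
*If $\mathcal L$ and the starting pair vary smoothly, with $\theta$ and the reference pair fixed, then*
$$|\dot H|\le K\omega(|\dot U|+|\dot W|)+K\beta|\dot W_+|.\tag{5}$$

*Proof.* The last equation of (3) is covariant under $(X,Z)\mapsto(FXF^\top,F^{-\top}ZF^{-1})$ and under simultaneous rescaling of $Z$ and $\mu_+$. We may therefore use the pair $(I+U,(I+W)/(1-\theta))$ with target $1$. If $\bar P$ and $\bar V$ are its scaling matrices, then
$$H=U+W_++\bar P^{1/2}f(\bar V)\bar P^{1/2}-\frac{\bar P(W_+-W)\bar P}{1-\theta}.$$
Expand the square roots, the inverses and $f$. This gives a noncommutative power series in $U,W,\theta$ that is affine in $W_+$. Its coefficients do not depend on $n$, and it converges absolutely when $\|U\|,\|W\|,\theta$ are small.

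To first order, $\bar P=I+(U-W-\theta I)/2$ and $\bar V=I+(U+W+\theta I)/2$. By (2), the terms of $H$ of degree at most one in $(U,W,W_+,\theta)$ sum to $-\theta I$. Bound the other terms and their derivatives by submultiplicativity and by $|M_1M_2M_3|\le\|M_1\|\,|M_2|\,\|M_3\|$. This gives (4) and (5). □

## 4. The algorithm

The algorithm is that of [11] with a constant $\theta$. We omit its first step, which is zero at a central starting point.

> **Input:** an accuracy $0<\epsilon<n$, a function $f$ satisfying (2), and a constant $\theta\in(0,1)$.
>
> Set $X:=I$, $Z:=I$, $\mu:=1$.
>
> **While** $X\bullet Z>\epsilon$ **do**
>
> 1. $\mu:=(1-\theta)\mu$;
> 2. solve (3) with target $\mu$;
> 3. $X:=X+\Delta X$, $Z:=Z+\Delta Z$.

**Figure 1.** Algorithm 4.

The vector $y$ is determined by $Z$. In the analysis we ignore the stopping test. We write $\mu_k=(1-\theta)^k$, denote the $k$-th iterate by $w_k=(X_k,Z_k)$, and denote the $\mu_k$-center by $\hat w_k=(\hat X_k,\hat Z_k)$.

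## 5. Analysis of the algorithm

We begin with three standard facts. Call $\Gamma\in\mathbb S^n$ *$\delta$-typical* if $|\Gamma|=\sqrt n$, $\|\Gamma\|\le3$, and its empirical eigenvalue distribution is within Lévy distance $\delta$ of the semicircle law on $[-2,2]$.

**Lemma 5.1.**

(a) [13, Chapter 5] *If $h$ is $L$-Lipschitz on $SO(d)$ for the Frobenius distance and $d\ge3$, then $\mathbb P(|h-\mathbb Eh|\ge t)\le2e^{-cdt^2/L^2}$ under Haar measure.*

(b) [2, Chapter 2] *Let $\Gamma$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb S^n$. For fixed $\delta>0$ and $n\ge n_0(\delta)$, it is $\delta$-typical with probability at least $1-e^{-cn}$. The same holds on the sphere of traceless matrices.*

(c) [8] *The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.*

Applying (a) to the distance from a set $E\subset\mathcal F$ gives
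$$\min\{\mathbb P_{\mathcal F}(E),\ \mathbb P_{\mathcal F}(\mathcal F\setminus E_t)\}\le2e^{-cNt^2}.\tag{6}$$
The next lemma adapts the interpolation argument of Maurey and Pisier [16].

**Lemma 5.2.** *Let $F:\mathcal F\to\mathbb S^n$ be smooth, with $|\partial_\Omega F(\mathcal L)|\le\ell(\mathcal L)|\Omega|$ for all $\Omega$. Then*
$$\mathbb E_{\mathcal F}\|F-\mathbb E_{\mathcal F}F\|\le Kn^{-1/2}\,\mathbb E_{\mathcal F}\ell.$$

*Proof.* Let $\Omega$ be the principal logarithm of an independent Haar rotation of $\mathcal V$, so that $\|\Omega\|\le\pi$. Then $e^\Omega\mathcal L$ is an independent copy of $\mathcal L$. For each $t$, the subspace $e^{t\Omega}\mathcal L$ is uniform and independent of $\Omega$. By Jensen's inequality and integration over $t\in[0,1]$, the left side is at most $\mathbb E\|\partial_\Omega F(\mathcal L)\|$.

We may replace $\Omega$ by $O\Omega O^*$, where $O$ is another independent Haar rotation. Fix $\mathcal L$, $\Omega$ and a unit vector $q\in\mathbb R^n$. The function $O\mapsto q^\top(\partial_{O\Omega O^*}F)q$ has mean zero and is $2\pi\ell$-Lipschitz. Apply Lemma 5.1(a) on a $1/4$-net of at most $9^n$ unit vectors. The conditional expectation of the spectral norm is at most $K\ell\sqrt{n/N}$. □

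We now compute the joint law of the problem and its center by a Kac–Rice type argument. Let $a_j$ be the area of the unit sphere in $\mathbb R^j$. For $0<\mu<1$ define
$$g(X)=\operatorname{Tr}X+\mu\operatorname{Tr}X^{-1}-n(1+\mu),\qquad \mathcal M=\{X\succ0:\ g(X)=0\}.$$
With $x=X-I$ and $z=\mu X^{-1}-I$ we have $g=-x\bullet z$, so $\hat X\in\mathcal M$. The gradient $\nabla g=I-\mu X^{-2}$ does not vanish on $\mathcal M$.

**Lemma 5.3.** *Let $0<\mu<1$ and $J=\det(\Lambda\mathcal S^{-2}|_{\mathcal L})$. For every event $E$,*
$$\mathbb P(E)=\frac{a_ma_l}{a_Na_{N-1}}\int_{\mathcal M}\frac{\mathbb E_{\mathcal F}[J1_E]}{|x|^{m-1}|z|^{l-1}}\,\frac{dS}{|\nabla g|},\tag{7}$$
*where $dS$ is surface measure. For every $\kappa>0$,*
$$\mathbb E_{\mathcal F}J\le\binom{N-2}{l-1}^{-1}\kappa^{-l}\det(\mathrm{Id}+\kappa\mathcal S^{-2}).\tag{8}$$
*Moreover, for $0<\mu\le1$,*
$$\mathbb P_{\mathcal F}(E)\le\varepsilon\ \text{ on every fibre}\quad\Longrightarrow\quad\mathbb P(E)\le N\sqrt\varepsilon.\tag{9}$$

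*Proof.* A tangent vector to the Grassmannian at $\mathcal L$ is a linear map $T:\mathcal L\to\mathcal L^\perp$, with the Frobenius norm. Differentiate $x\in\mathcal L$ and $z\in\mathcal L^\perp$, using $\dot z=-\mathcal S^{-2}\dot x$. This gives
$$\mathcal J\dot x=Tx+T^*z,\qquad \mathcal J=\Lambda^\perp+\Lambda\mathcal S^{-2}.$$
The map $T\mapsto Tx+T^*z$ has range $(x-z)^\perp$. Its nonzero singular values are $|x|$ with multiplicity $m-1$, $|z|$ with multiplicity $l-1$, and $|x-z|$ once.

We have $\det\mathcal J=J$ and $\mathcal J^*(x-z)=\mathcal S^{-2}x-z=\nabla g$. Hence $\mathcal J$ maps $(\nabla g)^\perp$ onto $(x-z)^\perp$ with Jacobian $J|x-z|/|\nabla g|$. The normal Jacobian of $\mathcal L\mapsto\hat X\in\mathcal M$ is therefore
$$|x|^{m-1}|z|^{l-1}|\nabla g|/J.$$
The Grassmannian has volume $\prod_{j\le N}a_j\big/\big(\prod_{j\le m}a_j\prod_{j\le l}a_j\big)$. Each fibre is isometric to the Grassmannian of $(l-1)$-planes in $\mathbb R^{N-2}$. The coarea formula [5] now gives (7).

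On a fibre write $\mathcal L=\mathbb Rx\oplus\mathcal L_0$, with $\mathcal L_0\subset\mathcal V$. Restrict the quadratic form of $\mathcal S^{-2}$ to $\mathbb Rx\oplus\mathcal V$, and choose an orthonormal basis of $\mathcal V$ that diagonalizes the Schur complement of its first entry. The Cauchy–Binet formula gives
$$J=\sum_B J_B\,p_B^2.$$
Here $B$ ranges over the sets of $l-1$ basis vectors, $J_B>0$ is the principal minor of $\mathcal S^{-2}$ on $\{x/|x|\}\cup B$, and the $p_B$ are the normalized Plücker coordinates of $\mathcal L_0$. The $p_B^2$ are identically distributed and sum to one. Expanding $\det(\mathrm{Id}+\kappa\mathcal S^{-2})$ in principal minors proves (8).

Realize $\mathcal L_0$ as the range of a Gaussian matrix $G$, and let $G_B$ be the square submatrix with rows $B$. Then $(\det G_B)^2=p_B^2\det(G^\top G)$, and the two factors are independent. Also, $(\det G_B)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_{l-1}^2$. Thus
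$$\frac{\mathbb Ep_B^4}{(\mathbb Ep_B^2)^2}\le\prod_{j=1}^{l-1}\Big(1+\frac2j\Big)\le N^2.$$
By Minkowski's inequality, $(\mathbb E_{\mathcal F}J^2)^{1/2}\le N\,\mathbb E_{\mathcal F}J$. Now (9) follows from (7) and the Cauchy–Schwarz inequality. For $\mu=1$ it is trivial. □

The next lemma shows that a combination of the primal and dual centers resembles a Gaussian matrix, however small $\mu$ is.

**Lemma 5.4.** *Fix $\delta>0$, and let $n\ge n_0(\eta,\delta)$ and $0<\mu\le1-1/n$. With probability at least $1-e^{-cn}$,*
$$|x|,|z|\ge\eta(1-\mu)\sqrt n/24,\tag{10}$$
*and there are $\kappa,s>0$ and a $\delta$-typical matrix $\Gamma$ such that*
$$x-\kappa z=s\Gamma,\qquad \frac{|x|^2}{ns^2}=\frac mN+O(N^{-1}),\qquad \frac{\kappa^2|z|^2}{ns^2}=\frac lN+O(N^{-1}).\tag{11}$$

*Proof.* By rotation invariance,
$$M:=\Lambda I=\alpha I+\sqrt{\alpha(1-\alpha)}\,\Gamma_0,\qquad \alpha=|M|^2/n,\tag{12}$$
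where $\Gamma_0$ is uniform on the traceless sphere of radius $\sqrt n$. By Lemma 5.1, with probability at least $1-e^{-cn}$ we have $\eta/2\le\alpha\le1-\eta/2$ and $\|M\|,\|I-M\|\le3$.

Put $t=(1-\mu)/6$ and compare $\hat X$ with the feasible matrix $I-tM$. Since $\operatorname{Tr}M=|M|^2$,
$$(1-\mu)\operatorname{Tr}x\le\operatorname{Tr}x-\mu\log\det\hat X\le-t(1-\mu)|M|^2+t^2|M|^2.$$
Hence $\sqrt n|x|\ge t|M|^2/2$. Together with the dual argument, this proves (10).

On $\mathcal M$ we have $\operatorname{Tr}\hat X+\operatorname{Tr}\hat Z\le2n$, so $x$ and $z$ have nuclear norm at most $3n$. Thus (10) implies that $\kappa_*=\sqrt{l/m}\,|x|/|z|$ lies in $[n^{-2},n^2]$. Choose a deterministic grid of $O(N\log n)$ points in this interval, such that one of them satisfies
$$|\log(\kappa/\kappa_*)|\le1/N.\tag{13}$$
For this point put $v=x-\kappa z$, $s=|v|/\sqrt n$ and $\Gamma=v/s$. Since $x\perp z$, (11) holds. It remains to bound, for a fixed grid point $\kappa$, the probability that (13) holds and $\Gamma$ is not $\delta$-typical.

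Let $\Theta=N^N/(m^ml^l)$. Under (13),
$$|x|^{-m}(\kappa|z|)^{-l}\le e\,\Theta^{1/2}|v|^{-N}.$$
Stirling's formula gives $a_ma_l/a_{N-1}\le n^K\Theta^{1/2}$ and $\binom{N-2}{l-1}\ge n^{-K}\Theta$. The powers of $\Theta$ cancel in (7) and (8), so the probability in question is at most
$$\frac{n^K}{a_N}\int_{\mathcal M}1_{\{\Gamma\text{ not typical}\}}\,|v|^{-N}\det(\mathrm{Id}+\kappa\mathcal S^{-2})\,\frac{dS}{|\nabla g|}.\tag{14}$$

The map $X\mapsto v$ is a diffeomorphism from the positive definite cone onto $\mathbb S^n$, with derivative $\mathrm{Id}+\kappa\mathcal S^{-2}$. Indeed, with $Z=\mu X^{-1}$ and $Y=v+(1-\kappa)I$,
$$X=\phi(Y),\qquad \kappa Z=\phi(-Y),\qquad \phi(t)=\tfrac12\big(t+\sqrt{t^2+4\kappa\mu}\big).\tag{15}$$
Since $\phi$ is convex, $\tilde g(v)=g(X)$ is convex in $v$. At $v=0$ we have $z=-tI$ and $x=-\kappa tI$, where $t>0$ and $(1-t)(1-\kappa t)=\mu$. Consequently
$$-\tilde g(0)=n\kappa t^2\ge n\kappa(1-\mu)^2/(1+\kappa)^2\ge n^{-K}.$$
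By convexity, each ray from the origin meets $\{\tilde g=0\}$ at most once, and $v\bullet\nabla\tilde g\ge n^{-K}$ there.

Change variables in (14), first to $v$ and then to $v/|v|$. The result is
$$\frac{n^K}{a_N}\int_{\text{unit sphere}}\frac{1_{\{\Gamma\text{ not typical}\}}}{v\bullet\nabla\tilde g}\,dS\le n^Ke^{-cn},$$
by Lemma 5.1(b). Summing over the grid finishes the proof. □

For $R>1$, let $\mathcal E_+$ and $\mathcal E_-$ be the spectral subspaces of $\mathcal S$ for the eigenvalues above $R$ and below $1/R$, respectively. We call $\mathcal L$ *regular at $\mu$* if
$$\|x\|\le K_0|x|/\sqrt n,\qquad \|z\|\le K_0|z|/\sqrt n,\tag{16}$$
$$\operatorname{dist}(\xi,\mathcal E_+)\ge\tau|\xi|\quad(\xi\in\mathcal L),\qquad \operatorname{dist}(\zeta,\mathcal E_-)\ge\tau|\zeta|\quad(\zeta\in\mathcal L^\perp).\tag{17}$$
The constants $K_0$, $R$ and $\tau\le1$ are fixed by the next lemma. Every subspace is regular at $\mu=1$.

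**Lemma 5.5.** *There are $K_0,R,\tau$, depending only on $\eta$, such that for each $0<\mu\le1-1/n$ the subspace $\mathcal L$ is regular at $\mu$ with probability at least $1-e^{-cn}$.*

*Proof.* Assume the conclusions of Lemma 5.4, which concern only the center. The function $\phi$ is $1$-Lipschitz. By (15), the spectra of $x$ and $\kappa z$ therefore have diameter at most $6s$. Together with (11), this gives (16). Next, $|x|^2\le3n\|x\|\le K\sqrt n|x|$, and likewise for $z$. Hence
$$|x|,|z|\le K\sqrt n,\qquad \|\hat X\|,\|\hat Z\|\le K.\tag{18}$$

We claim that, for suitable $\delta$ and $R$ and all large $n$,
$$\dim\mathcal E_+\le m-\frac NR,\quad \dim\mathcal E_-\le l-\frac NR,\quad \operatorname{dist}(x,\mathcal E_+)\ge\frac{|x|}R,\quad \operatorname{dist}(z,\mathcal E_-)\ge\frac{|z|}R.\tag{19}$$
Otherwise there are counterexamples with $n,R\to\infty$ and $\delta\to0$. By (18), the spectrum of $\mathcal S$ lies in $[\sqrt\mu/K,K/\sqrt\mu]$. Since (19) holds when $\mathcal E_\pm=\{0\}$ and $R$ is large, we must have $\mu\to0$.

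By (10), (11) and (18), we can pass to a subsequence on which $\kappa$ and $s$ have finite positive limits and $m/N\to\lambda\in(0,1)$. The eigenvalue distribution of $Y=\hat X-\kappa\hat Z$ then tends to a semicircle law $\nu$ with mean $1-\kappa$ and variance $s^2$. For Lipschitz $h$ this law satisfies the standard identity
$$\int(t-1+\kappa)h(t)\,d\nu(t)=s^2\iint\frac{h(t)-h(t')}{t-t'}\,d\nu(t)\,d\nu(t').$$
Now $|x|^2=x\bullet(x-\kappa z)$, and $\phi(t)\to t_+=\max\{t,0\}$ uniformly. Passing to the limit in (11) gives
$$\lambda=\iint\frac{t_+-t'_+}{t-t'}\,d\nu(t)\,d\nu(t').$$
The integrand is $1$ if both arguments are positive, $0$ if both are negative, and strictly between if their signs differ. Thus $q=\nu((0,\infty))$ satisfies
$$0<q<1,\qquad q^2<\lambda,\qquad (1-q)^2<1-\lambda.$$

Work in a common eigenbasis and fix $\varepsilon>0$. If $Y_{jj}\le-\varepsilon$, then $\hat Z_{jj}\ge\varepsilon/\kappa$. Hence $\hat X_{jj}\to0$, and $d_id_j=\hat X_{ii}/\hat Z_{jj}\le K/\varepsilon$ for all $i$. Letting $\varepsilon\to0$ after $n\to\infty$, we obtain
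$$\limsup\frac{\dim\mathcal E_+}N\le q^2<\lambda,\qquad \liminf\frac{\operatorname{dist}(x,\mathcal E_+)^2}n\ge1-q>0.$$
The symmetric statements hold for $\mathcal E_-$ and $z$. So (19) eventually holds, a contradiction.

Finally, fix a fibre satisfying (19) and write $\mathcal L=\mathbb Rx\oplus\mathcal L_0$. Realize $\mathcal L_0$ as the range of an $(N-2)\times(l-1)$ Gaussian matrix. The orthogonal complement of $Q\mathcal E_+$ in $\mathcal V$ has dimension at least $l-2+N/R$. Apply Lemma 5.1(c) to the matrix and to its projection onto this complement. With $\mathbb P_{\mathcal F}$-probability at least $1-e^{-cN}$,
$$\operatorname{dist}(\xi_0,Q\mathcal E_+)\ge c|\xi_0|\qquad(\xi_0\in\mathcal L_0).$$
For $\xi=tx+\xi_0$ it follows that
$$\operatorname{dist}(\xi,\mathcal E_+)\ge\max\{c|\xi_0|,\ |tx|/R-|\xi_0|\}\ge\tau|\xi|$$
for a suitable $\tau$. The dual inequality is proved in the same way. By (9), these estimates transfer to $\mathbb P$. □

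Regularity bounds three operators, even though $\mathcal S$ itself can be arbitrarily ill-conditioned.

**Lemma 5.6.** *Let $\mathcal L$ satisfy (17), and let $\mathcal L'=O\mathcal L$ for an orthogonal operator $O$ with $\|O-\mathrm{Id}\|\le\tau/2$. Keep $\mathcal S$ fixed, and let $\Pi$ project orthogonally onto $\mathcal S^{-1}\mathcal L'$. Then*
$$\|\mathcal S\Pi\|,\quad \|\mathcal S^{-1}\Pi^\perp\|,\quad \|\mathcal S^{-1}\Pi\mathcal S\|\ \le K.$$

*Proof.* The subspace $\mathcal L'$ satisfies (17) with $\tau/2$. For $\xi=\mathcal S\Pi M\in\mathcal L'$ we get $\tau|\xi|/2\le\operatorname{dist}(\xi,\mathcal E_+)\le R|M|$. This is the first bound, and the second is its dual.

The orthogonal projection from $\mathcal L'^\perp$ to $\mathcal E_-^\perp$ is bounded below by $\tau/2$. Its adjoint therefore has a right inverse of norm at most $2/\tau$. So every $M$ can be written as $\xi+M'$, with $\xi\in\mathcal L'$, $M'\in\mathcal E_-^\perp$ and $|M'|\le2|M|/\tau$. Then
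$$\mathcal S\Pi\mathcal S^{-1}M=\xi+(\mathcal S\Pi)\mathcal S^{-1}M',\qquad |\mathcal S^{-1}M'|\le R|M'|.$$
Taking adjoints gives the third bound. □

We come to the main estimate. Fix a fibre $\mathcal F$, and take matrix entries in an eigenbasis of its center. Let $\Sigma$ be the group of conjugations by diagonal sign matrices. These maps commute with $\mathcal S$ and act on $\mathcal F$ as measure-preserving isometries.

A smooth $\mathbb S^n$-valued map $H$ on an open subset of $\mathcal F$ is *$L$-admissible* if, at each point, $\|H\|\le L$ and there are finitely many $v_j\in\mathbb S^n$ such that, for all $\Omega$ and $i$,
$$|\partial_\Omega H|^2\le\sum_j|\Omega v_j|^2,\qquad \sum_j|v_j|\le L\sqrt n,\qquad \sum_j|(v_j)_{ii}|\le L(d_i+d_i^{-1}).\tag{20}$$
The $v_j$ may depend arbitrarily on the point. The proof below uses an integration by parts of Schwinger–Dyson type. In it, the $v_j$ produce terms analogous to the Onsager correction of message passing algorithms [4].

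**Lemma 5.7.** *There is a constant $K_1$ with the following property. Let $0<r\le1$, $\rho=r/\sqrt n$ and $n\ge n_0(\eta,r)$. Let $E\subset\mathcal F$ be a measurable $\Sigma$-invariant set of subspaces regular at $\mu$. Let $H$ be $\Sigma$-equivariant and $L$-admissible on $E_\rho$. If $\|\Pi H\|>K_1L$ everywhere on $E$, then*
$$\mathbb P_{\mathcal F}(E)\le e^{-cr^2n}.$$

*Proof.* We may take $L=1$. All expectations are over $\mathcal F$. By (6), it suffices to derive a contradiction from
$$\mathbb P_{\mathcal F}(\mathcal F\setminus E_{\rho/3})\le e^{-cr^2n}.\tag{21}$$
Choose a smooth $\Sigma$-invariant function $\chi:\mathcal F\to[0,1]$ that equals $1$ on $E_{\rho/3}$, has support in $E_\rho$, and satisfies $|\partial_\Omega\chi|\le K|\Omega|/\rho$. It is obtained by mollifying a function of the distance to $E$ and averaging over $\Sigma$.

Put $\mathcal A=\mathcal S\Pi$, $\mathcal B=\mathcal S^{-1}\Pi^\perp$ and $\mathcal O=\mathcal S^{-1}\Pi\mathcal S$. Their norms are at most $K$ on $E_\rho$, by Lemma 5.6. Under $\partial_\Omega$ the range of $\Pi$ moves with generator $\mathcal S^{-1}\Omega\mathcal S$, so
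$$\partial_\Omega\Pi=\mathcal B^*\Omega\mathcal A-\mathcal A^*\Omega\mathcal B.\tag{22}$$

*The fluctuation.* Let $U=\Pi H$. By (20) and (22),
$$|U|\le\sqrt n,\qquad |\partial_\Omega U|\le K\sqrt n\,|\Omega|.\tag{23}$$
Apply Lemma 5.2 to $\chi U$. The term containing $\partial_\Omega\chi$ is negligible by (21). We get
$$\mathbb E\|\chi U-\bar U\|\le K,\qquad \bar U=\mathbb E[\chi U].\tag{24}$$
By $\Sigma$-equivariance, $\bar U$ is diagonal.

*The mean.* Fix $i$ with $d_i\le1$. Let $u$ be the image under $Q$ of the $i$-th diagonal matrix unit. By (16),
$$|u\bullet v-v_{ii}|\le K|v|/\sqrt n\qquad(v\in\mathbb S^n).\tag{25}$$
Put $\xi=\mathcal AH$ and $\zeta=\mathcal BH$. Then
$$|\xi|,|\zeta|\le K\sqrt n,\qquad \xi_{ii}=d_iU_{ii},\qquad \zeta_{ii}=(H_{ii}-U_{ii})/d_i.$$
By (20), at each point the linear map $(\Omega v_j)_j\mapsto\partial_\Omega H$ is well defined and has norm at most one. Extend it by zero on the orthogonal complement of its domain. This gives $\partial_\Omega H=\sum_j\mathcal C_j\Omega v_j$ with $\|\mathcal C_j\|\le1$. By (22),
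$$\partial_\Omega\zeta=\mathcal O\Omega\zeta-\mathcal B\mathcal B^*\Omega\xi+\sum_j\mathcal B\mathcal C_j\Omega v_j.\tag{26}$$

Let $(e_a)$ be an orthonormal basis of $\mathcal V$, and define $\Omega_av=(u\bullet v)e_a-(e_a\bullet v)u$. For every operator $\mathcal T$,
$$\sum_ae_a\bullet\mathcal T\Omega_av=\operatorname{Tr}(Q\mathcal T)\,(u\bullet v)-(Qv)\bullet\mathcal Tu.$$
Apply this identity to each term of (26). The traces satisfy
$$\operatorname{Tr}(Q\mathcal O)=l+O(1),\qquad 0\le\operatorname{Tr}(Q\mathcal B\mathcal B^*)\le KN,\qquad |\operatorname{Tr}(Q\mathcal B\mathcal C_j)|\le KN.$$
Also $\sum_j|u\bullet v_j|\le K/d_i$, by (20) and (25). Hence, pointwise on $E_\rho$,
$$\frac{d_i}N\sum_ae_a\bullet\partial_{\Omega_a}\zeta=-\gamma U_{ii}+O(1),\qquad \gamma=\frac{\operatorname{Tr}(Q\mathcal O)+d_i^2\operatorname{Tr}(Q\mathcal B\mathcal B^*)}N\in[\eta/2,K].$$

Set $\gamma=\eta$ outside $E_\rho$. Rotation invariance gives $\mathbb E\,\partial_{\Omega_a}(\chi\zeta)=0$, and the terms containing $\partial_{\Omega_a}\chi$ are negligible by (21). Therefore $|\mathbb E[\gamma\chi U_{ii}]|\le K$. By (24),
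$$\frac\eta2|\bar U_{ii}|\le|\mathbb E[\gamma\chi U_{ii}]|+K\,\mathbb E|\chi U_{ii}-\bar U_{ii}|\le K.$$
If $d_i>1$, repeat the argument with $(\mathcal L^\perp,\mathcal S^{-1},\Pi^\perp)$ in place of $(\mathcal L,\mathcal S,\Pi)$. It bounds $\mathbb E[\chi(H-U)_{ii}]$, and hence $\bar U_{ii}$.

We have proved $\mathbb E\|\chi U\|\le K$. By (21), some point of $E_{\rho/3}$ has $\|U\|\le K$. Join it to a point of $E$ by a curve $e^{t\Omega}\mathcal L$, $0\le t\le1$, with $|\Omega|<\rho/3$. By (23), $\|U\|\le K$ at that point of $E$ as well. The constant does not depend on $r$, and taking $K_1$ larger gives the contradiction. □

As a first application, the central path moves at bounded speed in the Thompson metric.

**Lemma 5.8.** *There is a constant $K_2$ such that, for $\theta\le1/2$ and each $k\ge0$,*
$$\mathbb P\big(d_T(\hat w_k,\hat w_{k+1})>K_2\theta\big)\le e^{-cn}.$$

*Proof.* The constant map $H=I$ is $1$-admissible. Lemmas 5.5 and 5.7, with $r=1$, and (9) give
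$$\mathbb P(\|\Pi_\mu I\|>K_1)\le e^{-cn}\qquad(0<\mu\le1-1/n).$$
We always have $\|\Pi_\mu I\|\le\sqrt n$. Put $h=-\log(1-\theta)\le2\theta$. By Fubini's theorem and Markov's inequality, except with probability $\sqrt n\,e^{-cn}$,
$$\int_{\mu_{k+1}}^{\mu_k}\|\Pi_\mu I\|\,\frac{d\mu}\mu\le K_1h+h+\frac2{\sqrt n}\le(K_1+2)h.$$
The term $2/\sqrt n$ accounts for $\mu>1-1/n$.

Differentiating $\hat Z=\mu\hat X^{-1}$ gives $\mu\hat X^{-1/2}\hat X'\hat X^{-1/2}=\Pi_\mu I$. Thus the integral bounds the variation of $\log(q^\top\hat Xq)$ for every $q\ne0$. The bound for $\hat Z$ follows by inversion, at the cost of another $h$. □

For $\theta\le\beta$, let $G_k$ be the event that

- $\mathcal L$ is regular at $\mu_0,\dots,\mu_k$;
- $d_T(\hat w_j,\hat w_{j+1})\le\beta/2$ for $j<k$;
- $w_0,\dots,w_k$ are defined and strictly feasible, with $d_T(w_j,\hat w_j)\le\beta$ for $j\le k$.

Let $(U_+,W_+)$ be the coordinates of $w_{k+1}$ relative to $\hat w_k$, and define $H$ and $\omega$ as in Lemma 3.1. The next lemma is deterministic. It shows that $H$ is admissible, however many steps came before.

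**Lemma 5.9.** *There are constants $\beta_0,c_1>0$ with the following property. Let $\theta\le\beta\le\beta_0$, let $\mathcal L\in G_k$, and let $\mathcal F$ be its fibre at $\mu_k$. On the ball of radius $c_1\theta/\sqrt n$ about $\mathcal L$ in $\mathcal F$, the map $H$ is defined, smooth and $L$-admissible, with*
$$L=\theta+K\beta\,\omega(\mathcal L).$$

*Proof.* Keep the centers $\hat w_j$ of $\mathcal L$ and their operators $\mathcal S_j$ fixed as references. In this proof $w_j$ denotes the iterate of a variable subspace $\mathcal L'$ in the ball, and $\Pi_j$ projects onto $\mathcal S_j^{-1}\mathcal L'$. Lemma 5.6 applies for every $j\le k$. Assume for the moment that
$$d_T(w_j,\hat w_j)\le2\beta\qquad(j\le k).\tag{27}$$
The pair $\hat w_k$ is feasible throughout $\mathcal F$, so
$$\xi_j=\frac{X_j-\hat X_k}{\sqrt{\mu_j}}\in\mathcal L',\qquad \zeta_j=\frac{Z_j-\hat Z_k}{\sqrt{\mu_j}}\in\mathcal L'^\perp.$$

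*Step 1: the size of $\xi_j$ and $\zeta_j$.* For $j<k$, we have $X_{j+1}-X_j=\sqrt{\mu_j}\,\mathcal S_j\Pi_jM$ with $\|M\|\le K\beta$. Hence $|X_{j+1}-X_j|\le K\beta\sqrt{n\mu_j}$. Similarly, $|X_k-\hat X_k|\le K\beta\sqrt{n\mu_k}$. Summing these bounds and their duals gives
$$|\xi_j|+|\zeta_j|\le K\beta\sqrt n\,\min\{k-j+1,\ 1/\theta\}\qquad(j\le k).\tag{28}$$
Furthermore, $d_T(w_j,\hat w_k)\le2\beta(k-j+1)$, and $e^{2\beta(k-j+1)}-1\le K\beta2^{k-j}$. In the eigenbasis of $\hat X_k$, with the $d_i$ taken at $\mu_k$, this gives
$$|(\xi_j)_{ii}|+|(\zeta_j)_{ii}|\le K\beta\,2^{k-j}(d_i+d_i^{-1})\qquad(j\le k).\tag{29}$$
Directly from (1), with $\omega=\omega(\mathcal L')$,
$$|\xi_{k+1}|+|\zeta_{k+1}|\le K\omega\sqrt n,\qquad |(\xi_{k+1})_{ii}|+|(\zeta_{k+1})_{ii}|\le K\omega(d_i+d_i^{-1}).\tag{30}$$

*Step 2: derivatives.* Write a dot for $\partial_\Omega$, and put $g_j=|\Omega\xi_j|+|\Omega\zeta_j|$. Let $|\dot w|_j=|\dot U|+|\dot W|$, where $(U,W)$ are the coordinates of $w$ relative to $\hat w_j$.

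Differentiating the feasibility conditions gives
$$\dot X_{j+1}-\sqrt{\mu_{j+1}}\,\Omega\xi_{j+1}\in\mathcal L',\qquad \dot Z_{j+1}-\sqrt{\mu_{j+1}}\,\Omega\zeta_{j+1}\in\mathcal L'^\perp.$$
Let $(U,W)$ be the coordinates of $w_{j+1}$ relative to $\hat w_j$. By Lemma 5.6, $|\Pi_j^\perp\dot U|+|\Pi_j\dot W|\le Kg_{j+1}$. It follows that
$$|\dot w_{j+1}|_j\le2|\dot U+\dot W|+Kg_{j+1}.$$
Insert (5), and absorb its last term by taking $\beta_0$ small. We obtain
$$|\dot w_{j+1}|_j\le K\omega_j|\dot w_j|_j+Kg_{j+1},\tag{31}$$
where $\omega_j\le K\beta$ for $j<k$, and $\omega_k=\omega$.

We have $\dot w_0=0$, and $|\cdot|_{j+1}\le2|\cdot|_j$ for $j<k$. For small $\beta_0$, (31) therefore implies
$$|\dot w_j|_j\le K\sum_{i\le j}16^{i-j}g_i\qquad(j\le k).\tag{32}$$

*Step 3: proof of (27).* By (28) and (32), $|\dot w_j|_j\le K(\beta/\theta)\sqrt n\,|\Omega|$. Follow a curve $e^{t\Omega}\mathcal L$, $0\le t\le1$, with $|\Omega|<c_1\theta/\sqrt n$. If $c_1$ is small, then as long as (27) holds, the coordinates of each $w_j$ relative to $\hat w_j$ move by at most $\beta/4$. Initially $d_T(w_j,\hat w_j)\le\beta$, so (27) holds with strict inequality. By continuity, the iterates remain defined and satisfy (27) on the whole ball.

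*Step 4: the last step.* By (28) and (32), $|\dot w_k|_k\le K\beta\sqrt n\,|\Omega|$. Then (30) and (31) give $|\dot w_{k+1}|_k\le K\omega\sqrt n\,|\Omega|$. By Gronwall's inequality, $\omega\le2\omega(\mathcal L)$ on the ball if $c_1$ is small.

By (5), (31) and (32),
$$|\dot H|\le K\omega\sum_{j\le k}16^{j-k}g_j+K\beta g_{k+1}.$$
By the Cauchy–Schwarz inequality, the first condition in (20) holds for the matrices
$$K\omega4^{j-k}\xi_j,\quad K\omega4^{j-k}\zeta_j\quad(j\le k),\qquad K\beta\xi_{k+1},\quad K\beta\zeta_{k+1}.$$
By (28)–(30), they satisfy the other two conditions with constant $K\beta\omega$. The bound on $\|H\|$ is (4). □

We can now carry out one step of the induction.

**Lemma 5.10.** *There are constants $K_3,\theta_0$ such that, for $\theta\le\theta_0$, $\beta=K_3\theta$ and every $k\ge0$,*
$$\mathbb P(G_k\setminus G_{k+1})\le e^{-c\theta^2n}.$$

*Proof.* Fix a fibre $\mathcal F$ at $\mu_k$. For $t\ge\beta/4$, let
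$$E=\{\mathcal L\in\mathcal F\cap G_k:\ t<\|U_+\|+\|W_+\|\le2t\}.$$
The algorithm commutes with orthogonal conjugation, so $E$ is $\Sigma$-invariant and $H$ is $\Sigma$-equivariant. On $E$ we have $\omega\le6t$. By Lemma 5.9, $H$ is $L$-admissible on $E_\rho$, where $\rho=c_1\theta/\sqrt n$ and
$$L=\theta+K\beta t\le(4/K_3+K\beta)\,t.$$
This constant $K$ does not depend on $K_3$. Choose first $K_3\ge\max\{1,2K_2\}$ large, and then $\theta_0$ small, so that $\beta\le\min\{\beta_0,1/4\}$ and $(2K_1+1)L\le t$.

Since $U_+=\Pi H$ and $W_+=H-\Pi H$, on $E$ we have $t<2\|\Pi H\|+L$. Hence $\|\Pi H\|>K_1L$ on $E$. Lemma 5.7, with $r=c_1\theta$, gives $\mathbb P_{\mathcal F}(E)\le e^{-c\theta^2n}$.

By orthogonality, $|U_+|,|W_+|\le|H|$, and so (4) gives $|H|\le K\beta\sqrt n$ on $G_k$. Thus only $O(\log n)$ values $t=2^j\beta/4$ are needed. Summing over them and using (9), we obtain
$$\mathbb P\big(G_k\cap\{\|U_+\|+\|W_+\|>\beta/4\}\big)\le e^{-c\theta^2n}.$$

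On the rest of $G_k$, the iterate $w_{k+1}$ is strictly feasible and $d_T(w_{k+1},\hat w_k)\le\beta/2$. By Lemmas 5.5 and 5.8, except with probability $2e^{-cn}$, the subspace $\mathcal L$ is regular at $\mu_{k+1}$ and $d_T(\hat w_k,\hat w_{k+1})\le\beta/2$. The triangle inequality then gives $G_{k+1}$. □

This yields the main result.

**Theorem 5.11.** *Let $\eta\in(0,1/2]$, and let $f$ be analytic near $1$ and satisfy (2). There are $\theta_0,K,c>0$, depending only on $\eta$ and $f$, with the following property.*

*Let $0<\theta\le\theta_0$, $n\ge n_0(\eta,f,\theta)$ and $\eta N\le m\le(1-\eta)N$. Let $A_1,\dots,A_m$ be independent standard Gaussian elements of $\mathbb S^n$, with $b_i=\operatorname{Tr}A_i$ and $C\in I+\operatorname{span}(A_1,\dots,A_m)$. Then, for every $k\ge1$, with probability at least*
$$1-k\,e^{-c\theta^2n},\tag{33}$$
*the first $k$ full NT steps of Algorithm 4 are defined and strictly feasible, and*
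$$d_T(w_j,\hat w_j)\le K\theta\qquad(j\le k).$$
*In particular, for $0<\epsilon<n$, with probability at least (33) the algorithm returns a strictly feasible pair with $X\bullet Z\le\epsilon$ within*
$$k=\left\lceil\frac1\theta\log\frac{2n}\epsilon\right\rceil$$
*iterations.*

*Proof.* The event $G_0$ always holds. Summing Lemma 5.10 shows that $G_k$ has probability at least (33). On this event,
$$X_k\bullet Z_k\le e^{2\beta}\,\hat X_k\bullet\hat Z_k\le2n(1-\theta)^k\le2ne^{-k\theta}.$$
The stated value of $k$ makes the last expression at most $\epsilon$. □

For $\theta=\theta_0$, the failure probability is exponentially small in $n$ for all accuracies down to $\epsilon=\exp(-e^{c'n})$, where $c'>0$ depends only on $\eta$ and $f$.

## 6. Comparison with linear optimization

The full-step bounds for SDO in [9, 11, 18] extend bounds for LO. Theorem 5.11 has no LO counterpart with a constant update.

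**Proposition 6.1.** *Let $\mathcal L$ be a uniformly distributed subspace of $\mathbb R^n$, with $\eta n\le\dim\mathcal L\le(1-\eta)n$, and let $\mathbf 1$ be the all-ones vector. Apply Algorithm 4, with $f$ satisfying (2), to the LO pair with affine spaces $\mathbf 1+\mathcal L$ and $\mathbf 1+\mathcal L^\perp$. For every sufficiently small fixed $\theta>0$, the first step is infeasible with probability tending to one as $n\to\infty$.*

*Proof.* Let $\Lambda$ project orthogonally onto $\mathcal L$. By (2) and (3), the first primal iterate is $\mathbf 1-\theta'\Lambda\mathbf 1$, where
$$\theta'=-\sqrt{1-\theta}\,f\big((1-\theta)^{-1/2}\big)=\theta+O(\theta^2)>0.$$
As in (12), $\Lambda\mathbf 1=\alpha\mathbf 1+\sqrt{\alpha(1-\alpha)}\,u$, where $u$ is uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. With probability tending to one, $\eta/2\le\alpha\le1-\eta/2$ and $\max_iu_i\ge\sqrt{\log n}$. For large $n$, the iterate then has a negative coordinate. □

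The two models differ because the largest entry of a Gaussian vector is about $\sqrt{\log n}$ times a typical entry. The largest eigenvalue of a Gaussian symmetric matrix is only a constant times a typical eigenvalue.

## 7. Conclusion

For Gaussian SDO problems with proportionally many constraints and the central starting point $X=Z=I$, the full-NT step method admits a constant barrier update with high probability. Its iteration bound drops from $O(\sqrt n\log(n/\epsilon))$ to $O(\log(n/\epsilon))$, with one linear system per iteration. This holds for every analytic AET direction satisfying (2), so in this model the choice of transformation affects only the constants in the bound.

The theorem is probabilistic and does not improve the worst-case bound. Its constants are not explicit, because Lemma 5.5 uses compactness. It does not cover structured constraints, such as those of the test problems in [11], or the regimes $m/N\to0$ and $m/N\to1$. Determining the largest admissible $\theta$ as a function of $m/N$ and $f$ remains open.

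## References

[1] D. Amelunxen and P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.* **149** (2015) 105–130.

[2] G.W. Anderson, A. Guionnet and O. Zeitouni, An Introduction to Random Matrices. Cambridge University Press (2010).

[3] K.M. Anstreicher, J. Ji, F.A. Potra and Y. Ye, Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.* **24** (1999) 176–192.

[4] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* **57** (2011) 764–785.

[5] P. Bürgisser and F. Cucker, Condition: The Geometry of Numerical Algorithms. Springer (2013).

[6] Z. Darvay, New interior-point algorithms in linear optimization. *Adv. Model. Optim.* **5** (2003) 51–92.

[7] Z. Darvay and P.R. Takács, New method for determining search directions for interior-point algorithms in linear optimization. *Optim. Lett.* **12** (2018) 1099–1116.

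[8] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland (2001) 317–366.

[9] E. de Klerk, Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications. Kluwer (2002).

[10] J.-P. Dedieu, G. Malajovich and M. Shub, On the curvature of the central path of linear programming theory. *Found. Comput. Math.* **5** (2005) 145–171.

[11] L. Guerra, A class of new search directions for full-NT step feasible interior point method in semidefinite optimization. *RAIRO-Oper. Res.* **56** (2022) 3955–3971.

[12] B. Kheirfam and A. Nasrollahi, An extension for identifying search directions for interior-point methods in linear optimization. *Asian-Eur. J. Math.* (2020) 2050014.

[13] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019).

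[14] S. Mizuno, M.J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* **18** (1993) 964–981.

[15] Yu.E. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.* **8** (1998) 324–364.

[16] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Probability and Analysis, Lecture Notes in Math. 1206. Springer (1986) 167–241.

[17] M.J. Todd, Probabilistic models for linear programming. *Math. Oper. Res.* **16** (1991) 671–693.

[18] G.Q. Wang and Y.Q. Bai, A new primal-dual path-following interior point algorithm for semidefinite programming. *J. Math. Anal. Appl.* **353** (2009) 339–349.

[19] Y. Ye, Toward probabilistic analysis of interior-point algorithms for linear programming. *Math. Oper. Res.* **19** (1994) 38–52.

[20] Semidefinite programming faster than $n^{3.5}$. Preprint, arXiv:2612.33657.

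[21] Optimal rank and stability of random semidefinite programs. Preprint, arXiv:2612.48601.
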